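# Stepsize Islands in Distributed Gradient Tracking With Quadratic Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** If Distributed Gradient Tracking converges on a given problem with some stepsize, does it converge with every smaller one? We show that it need not, even for scalar quadratic costs on a fixed undirected network. The possible sets of convergent stepsizes are exactly the finite unions of bounded open intervals, one of which starts at zero. We then locate the phenomenon in terms of the essential spectral radius $\sigma$ and the curvature dispersion $\eta$. The set is always an interval if $\sigma(1+\eta)\le 1/16$, and it can be disconnected if $\eta>0$ and $\sigma(1+\eta)\ge1$. As $\eta\to0$, the transition occurs exactly at $\sigma=\sqrt2-1$. Finally, the optimal stepsize can lie beyond a range of divergent ones. On a ring of four agents, it beats every stepsize of the first interval by a factor $\Omega(1/(1-\sigma))$ in asymptotic iteration count, and the algorithm then converges faster than its own consensus protocol.

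## I. Introduction

Gradient tracking lets networked agents minimize a sum of local costs exactly, using a constant stepsize. Its three standard forms differ in where the mixing is applied. They are DIGing [4], [5], AugDGM [6], and the recursion of [1]–[3], which we call DGT as in [1].

Convergence theorems for these methods typically cover all stepsizes below a bound [3]–[8], and recent work has made the bounds much more precise. Tian, Chai, and Xu [9] obtain the exact optimal worst-case rates of DIGing and AugDGM. Alghunaim, Cai, and Sayed [10] quantify how negative consensus eigenvalues affect stochastic DGT, and give the stability threshold of a negative mode for two identical quadratics. Wang et al. [1] treat heterogeneous scalar quadratics. They bound the convergence factor using only $\sigma$ and $\eta$, and prove that their bound has a unique minimizing stepsize. They also note that minimizing the true convergence factor is a nonconvex problem, which they handle by grid search.

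This raises the question of how far the true problem departs from its certificate. In particular, does a fixed instance have a stepsize threshold at all? We are not aware of earlier work on this question. Stabilizing gains of general linear systems can form disconnected sets [11], [12]. In DGT, however, the mixing is symmetric, all costs are strongly convex, and the only gain is a common stepsize.

*Contribution:* We characterize all sets of convergent stepsizes (Theorem 2). We determine which pairs $(\sigma,\eta)$ allow a disconnected set, within a factor of 16 in general and exactly as $\eta\to0$ (Theorems 1 and 3). We show that disconnected sets also occur with Metropolis weights (Proposition 2). Lastly, every analysis that certifies a range $(0,\bar\alpha)$ can lose an unbounded factor in speed, even if $\bar\alpha$ is the best possible for the instance (Theorem 4).

The constructions use two existing ideas. One is the spectral decomposition of two-fold graph lifts [14]. The other is the role of double eigenvalues on the stability boundary of indefinitely damped mechanical systems [13].

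*Organization:* Section II states the problem. Section III treats the regimes with a single threshold, and Section IV the general case. Section V concerns the optimal stepsize, Section VI gives an example, and Section VII concludes.

## II. Setup and Problem Formulation

### A. Quadratic Costs and the Algorithm

Agent $i\in\{1,\dots,N\}$, with $N\ge2$, holds the cost $f_i(x)=\frac12h_i(x-b_i)^2$.

**Assumption 1.** The matrix $W$ is symmetric and doubly stochastic, its diagonal is positive, and its graph is connected.

**Assumption 2.** The matrix $H=\operatorname{diag}(h_1,\dots,h_N)$ is positive definite.

We call such a pair $(W,H)$ an *instance*. The eigenvalues of $W$ are $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$. Put
$$
\sigma(W)=\max_{i\ge2}|\lambda_i|,\quad \nu=\max\{0,-\lambda_N\},\quad \bar h=\frac1N\sum_ih_i,\quad \eta(H)=\max_i\frac{|h_i-\bar h|}{\bar h}.
$$
Note that $\nu\le\sigma(W)$. With stepsize $\alpha>0$ and $y_{i,0}=f_i'(x_{i,0})$, DGT is
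$$
x_{k+1}=W(x_k-\alpha y_k),\qquad y_{k+1}=Wy_k+H(x_{k+1}-x_k). \tag{1}
$$
The normalized stepsize is $\beta=\alpha\bar h$.

### B. Problem Statement: The Set of Convergent Stepsizes

A block row operation shows that the characteristic polynomial of (1) is
$$
p_{W,H}(z;\alpha)=\det\big((zI-W)^2+\alpha(z-1)WH\big). \tag{2}
$$
It has the root $z=1$, because $\mathbf 1^\top(y_k-Hx_k)$ is conserved. Let $\rho(\alpha;W,H)$ be the largest modulus of a root of $\chi=p_{W,H}/(z-1)$. This is the convergence factor studied in [1]. DGT reaches the optimizer for all $x_0$ and all $b_i$ exactly when $\alpha$ belongs to
$$
\mathcal S(W,H)=\{\alpha>0:\rho(\alpha;W,H)<1\}.
$$
An *island* is a connected component of $\mathcal S$ whose left endpoint is positive.

**Problem 1.** Determine which sets occur as $\mathcal S(W,H)$, which values of $(\sigma,\eta)$ allow islands, and whether the optimal stepsize can lie on an island.

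Under uniform curvature, (2) is a product of factors $P_\lambda(z;\beta)=(z-\lambda)^2+\beta\lambda(z-1)$. For $v\in(0,1)$ and $\beta\ge0$, the polynomial $P_{-v}$ is positive at $z=\pm1$ and has constant term $v(v+\beta)$. Hence, as in [1], [10],
$$
P_{-v}(\cdot\,;\beta)\text{ is Schur stable}\iff \beta<\beta_v:=\frac{1-v^2}{v}. \tag{3}
$$
The value $\sigma_0:=\sqrt2-1$ is the solution of $\beta_v=2$.

Define $k_\lambda(z)=\lambda(1-z)/(z-\lambda)^2$ and $K(z)=(1-z)W(zI-W)^{-2}$. A point $z\ne1$ with $|z|\ge1$ is a root of (2) if and only if
$$
K(z)u=(\alpha H)^{-1}u\quad\text{for some }u\ne0. \tag{4}
$$
Define $\alpha_{\rm f}$ by
$$
\frac1{\alpha_{\rm f}}=\max_{u\ne0}\frac{u^\top K(-1)u}{u^\top H^{-1}u}.
$$

**Lemma 1.** *The set $\mathcal S$ is a finite union of open intervals, contains all sufficiently small $\alpha>0$, and lies in $(0,\alpha_{\rm f})$. It equals $(0,\alpha_{\rm f})$ if no $\alpha<\alpha_{\rm f}$ produces a nonreal root of modulus one. Moreover,*
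$$
\frac2{h_{\max}}\le\alpha_{\rm f}\le\frac2{h_{\min}},\qquad \frac1{\alpha_{\rm f}}\ge\frac{\bar h}2-\frac{2\nu h_{\max}}{(1-\nu)^2}. \tag{5}
$$

*Proof.* The eigenvalues $2\lambda_i/(1+\lambda_i)^2$ of $K(-1)$ lie in $[-2\nu/(1-\nu)^2,1/2]$, and $K(-1)\mathbf 1=\mathbf 1/2$. These facts and the test vectors $\mathbf 1$ and $H\mathbf 1$ give (5).

The Schur–Cohn test describes $\mathcal S$ by finitely many strict polynomial inequalities in $\alpha$. So $\mathcal S$ is a finite union of open intervals.

Write the matrix in (2) in an orthonormal eigenbasis of $W$, and divide its first row by $z-1$. At $z=1$ the result is triangular, so
$$
\chi(1;\alpha)=\alpha\bar h\prod_{i\ge2}(1-\lambda_i)^2 .
$$
Thus $1$ is never a root of $\chi$ for $\alpha>0$. Also $\chi(z;0)=(z-1)\prod_{i\ge2}(z-\lambda_i)^2$. For small $\alpha$, one root is therefore
$$
z=1-\alpha\bar h+O(\alpha^2), \tag{6}
$$
and the others remain inside the unit disk.

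For real $z\le-1$, the matrix $\alpha H^{1/2}K(z)H^{1/2}$ is symmetric. Its largest eigenvalue equals $\alpha/\alpha_{\rm f}$ at $z=-1$ and tends to zero as $z\to-\infty$. By (4), there is a root $z\le-1$ if $\alpha\ge\alpha_{\rm f}$, while $-1$ is not a root if $\alpha<\alpha_{\rm f}$. The remaining claim follows from continuity of the roots. ∎

## III. A Single Threshold in Special Regimes

We use the change of variables
$$
z=\frac{s+1}{s-1},\qquad \theta=\frac{1+\lambda}{1-\lambda}, \tag{7}
$$
under which $|z|<1$ corresponds to $\operatorname{Re}s<0$. It gives
$$
k_\lambda=\frac{(\theta^2-1)(1-s)}{2(s+\theta)^2}\quad(\lambda<1),\qquad k_1=\frac{1-s}2 .
$$
A nonreal $z$ of modulus one corresponds to $s=\mathrm i\omega$ with real $\omega\neq0$. At such a point, put $j_\lambda=-\operatorname{Im}k_\lambda/\omega$ and $e_\lambda=\operatorname{Re}k_\lambda-j_\lambda$. Then $j_1=1/2$ and $e_1=0$, and for $\lambda<1$,
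$$
j_\lambda=\frac{(\theta^2-1)(\theta^2+2\theta-\omega^2)}{2(\theta^2+\omega^2)^2},\qquad e_\lambda=\frac{\theta(1-\theta^2)(1+\omega^2)}{(\theta^2+\omega^2)^2}. \tag{8}
$$

Suppose such a $z$ is a root. Take a unit vector $u$ in (4), and let $\pi_i$ be the squared moduli of its coordinates in the eigenbasis of $W$. Since $u^*K(z)u=u^*(\alpha H)^{-1}u$ is real,
$$
\sum_i\pi_ij_{\lambda_i}=0,\qquad \sum_i\pi_ie_{\lambda_i}\ge\frac1{\alpha h_{\max}}. \tag{9}
$$

### A. Nonnegative Spectrum

**Proposition 1.** *If $W\succeq0$, then $\mathcal S(W,H)=(0,\alpha_{\rm f})$.*

*Proof.* By (8), $e_\lambda\le0$ for $\lambda\ge0$. So (9) cannot hold, and Lemma 1 applies. ∎

**Remark 1 (The other two recursions).** For DIGing and AugDGM, the factor $W$ in $K(z)$ is replaced by $I$ and by $W^2$, respectively. In (8), $e_\lambda$ is $-\lambda$ times a nonnegative quantity, so the factor $-\lambda$ becomes $-1$ or $-\lambda^2$. The same argument then shows that neither method has islands on any instance.

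### B. Moderately Negative Spectrum

**Theorem 1 (No islands).**

1. *If $\nu(1+\eta(H))\le1/16$, then $\mathcal S(W,H)=(0,\alpha_{\rm f})$.*
2. *For every $\bar\nu\in[0,\sigma_0)$ there is $\eta_0>0$, independent of $N$, such that $\mathcal S(W,H)=(0,\alpha_{\rm f})$ whenever $\nu\le\bar\nu$ and $\eta(H)\le\eta_0$.*

*Proof.* Write $\eta=\eta(H)$. By Lemma 1, it suffices to contradict (9) for $\alpha<\alpha_{\rm f}$.

1\) For $-\nu\le\lambda<0$, formula (8) gives
$$
e_\lambda\le\frac{1-\theta^2}{\theta^3}\le\frac{4\nu(1+\nu)}{(1-\nu)^3}.
$$
Combining this with (9) and the last bound in (5) yields
$$
(1+\eta)\,\nu\,\frac{6+2\nu}{(1-\nu)^3}>\frac12 .
$$
Under the hypothesis, the left side is at most $1568/3375<1/2$.

2\) Choose $\beta_0>2$ with $\bar\nu(\bar\nu+\beta_0)<1$. For small $\eta$, (5) gives $\beta<2/(1-\eta)\le\beta_0$. We have $1-\beta k_\lambda=P_\lambda/(z-\lambda)^2$. By (3) and compactness, there is $c\in(0,1/2]$ such that
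$$
|1-\beta k_\lambda(z)|\ge c\quad\text{for }|z|=1,\ \lambda\in[-\bar\nu,0],\ \beta\in[0,\beta_0].
$$
On the other hand, (4) gives
$$
\sum_i\pi_i|1-\beta k_{\lambda_i}|^2=\|(I-\bar hH^{-1})u\|^2\le\frac{\eta^2}{(1-\eta)^2}.
$$
So the indices with $|1-\beta k_{\lambda_i}|\ge c$ have total weight at most $t=\eta^2/(c(1-\eta))^2$. Every other index has $\lambda_i>0$, and hence $j_{\lambda_i}\ge\operatorname{Re}k_{\lambda_i}\ge1/(2\beta_0)$.

By (8), $|j_\lambda|\le|1-\theta^{-2}|(1+2/\theta)/2$. This is bounded for $\lambda\ge-\bar\nu$ by a constant $C$ depending only on $\bar\nu$. Therefore
$$
\sum_i\pi_ij_{\lambda_i}\ge\frac{1-t}{2\beta_0}-Ct,
$$
which is positive for small $\eta$. ∎

## IV. Convergent Stepsizes in the General Case

### A. Assembling Networks From Blocks

A *block* is a pair $(X,G)$ with $X$ real symmetric and $G$ positive diagonal. For a block, define $\rho_\circ$ and $\mathcal S_\circ$ like $\rho$ and $\mathcal S$, but using all roots of $p_{X,G}$. The next lemma is a weighted form of the two-fold lift [14].

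**Lemma 2.** *Let $(Y,G)$ be an instance and $(X,G)$ a block. Suppose $|X_{ij}|\le Y_{ij}$ for all $i,j$, with strict inequality for $i=j$. Then*
$$
W=\frac12\begin{bmatrix}Y+X&Y-X\\Y-X&Y+X\end{bmatrix},\qquad H=\operatorname{diag}(G,G)
$$
*is an instance with $\sigma(W)=\max\{\sigma(Y),\|X\|\}$, $\eta(H)=\eta(G)$, and*
$$
\rho(\alpha;W,H)=\max\{\rho(\alpha;Y,G),\ \rho_\circ(\alpha;X,G)\}.
$$

*Proof.* The matrix $W$ is symmetric and stochastic, with positive diagonal. The two copies of each index are adjacent. If $Y_{ij}>0$, some copy of $i$ is adjacent to some copy of $j$. So the graph is connected. Finally, $(W,H)$ acts as $(Y,G)$ on vectors $(u,u)$ and as $(X,G)$ on vectors $(u,-u)$. ∎

### B. Prescribing the Set of Convergent Stepsizes

We first build a block that removes one prescribed interval of stepsizes. Fix $\eta\in(0,1)$. For $0\le\theta_1<\theta_2<1$, put $\mu_i=(\theta_i-1)/(\theta_i+1)$ and
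$$
X(\theta_1,\theta_2)=\frac12\begin{bmatrix}\mu_1+\mu_2&\mu_1-\mu_2\\ \mu_1-\mu_2&\mu_1+\mu_2\end{bmatrix},\qquad G=\bar h\operatorname{diag}(1+\eta,1-\eta). \tag{10}
$$
The entries of $X$ are negative, its row sums equal $\mu_1$, and its eigenvalues are $\mu_1,\mu_2$. In its eigenbasis we find
$$
p_{X,G}=P_{\mu_1}P_{\mu_2}-\eta^2\beta^2\mu_1\mu_2(z-1)^2 .
$$
Substituting (7) and multiplying by $(s-1)^4/\prod_i(1-\mu_i)^2$ gives
$$
Q(s)=(s^2+D_1s+C_1)(s^2+D_2s+C_2)-E(1-s)^2, \tag{11}
$$
where
$$
g_i=\tfrac\beta2(1-\theta_i^2),\qquad D_i=2\theta_i-g_i,\qquad C_i=\theta_i^2+g_i,\qquad E=\eta^2g_1g_2 .
$$

Write $Q=s^4+a_3s^3+a_2s^2+a_1s+a_0$. With $A=C_1+C_2+D_1D_2$ and $B=D_1C_2+D_2C_1$,
$$
a_3=D_1+D_2,\quad a_2=A-E,\quad a_1=B+2E,\quad a_0=C_1C_2-E .
$$
By the Routh–Hurwitz test, $\rho_\circ<1$ if and only if $a_3$, $a_3a_2-a_1$, $a_0$, and
$$
\Gamma:=a_3a_2a_1-a_1^2-a_3^2a_0
$$
are all positive. Moreover, $\Gamma<0$ implies $\rho_\circ>1$. Indeed, if $\rho_\circ\le1$, then $Q(s+t)$ is Hurwitz for every $t>0$, and $\Gamma\ge0$ by continuity.

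Expanding in powers of $E$,
$$
\Gamma=D_1D_2\big[(C_1-C_2)^2+a_3B\big]+E\big[a_3^2+2a_3A-(a_3+4)B\big]-E^2(2a_3+4). \tag{12}
$$
Now set
$$
\theta_1=c\delta^3,\qquad\theta_2=\delta,\qquad\beta=2x\delta^3 .
$$
As $\delta\to0$, uniformly for bounded $c\ge0$ and $x\ge0$,
$$
\begin{aligned}
&D_1=(2c-x)\delta^3+O(\delta^9),&&D_2=2\delta+O(\delta^3),\\
&C_1=O(\delta^3),&&C_2=\delta^2+O(\delta^3),\\
&A=\delta^2+O(\delta^3),&&B=O(\delta^4),\qquad E=\eta^2x^2\delta^6+O(\delta^8).
\end{aligned}
$$
Hence $\Gamma=\delta^8F(x,c,\delta)$ for a polynomial $F$ satisfying
$$
F(x,c,0)=4\eta^2x^2-2x+4c. \tag{13}
$$
Also $a_3=2\delta+O(\delta^3)$ and $a_3a_2-a_1=2\delta^3+O(\delta^4)$, while $a_0\ge(1-\eta^2)g_1g_2>0$ for $x>0$. So, for bounded $c\ge0$ and $x>0$ and all small $\delta$,
$$
\rho_\circ<1\iff F(x,c,\delta)>0. \tag{14}
$$

The linear term in (13) is the instability (3) of the mode $\mu_1$. The quadratic term comes from heterogeneity, which couples that mode to the better damped mode $\mu_2$. It restores stability at larger stepsizes.

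**Lemma 3 (One prescribed gap).** *Let $\eta\in(0,1)$ and $0<\alpha_-\le\alpha_+\le T$. For every sufficiently small $\tau>0$ there are $0<\theta_1<\theta_2=O(\tau)$ such that the block (10) with $\bar h=2\tau^3$ satisfies*
$$
\mathcal S_\circ\cap(0,T]=(0,T]\setminus[\alpha_-,\alpha_+],
$$
*and $\rho_\circ>1$ on $(\alpha_-,\alpha_+)$.*

*Proof.* Put $\delta=\tau\ell$ with $\ell>0$, so that $x=\alpha/\ell^3$. Divide the polynomial $\alpha\mapsto F(\alpha/\ell^3,c,\tau\ell)$ by $(\alpha-\alpha_-)(\alpha-\alpha_+)$. The quotient and the remainder $r_1\alpha+r_0$ depend smoothly on $(\ell,c,\tau)$. At $\tau=0$, the quotient is $4\eta^2/\ell^6$, and
$$
r_1=\frac{4\eta^2(\alpha_-+\alpha_+)}{\ell^6}-\frac2{\ell^3},\qquad r_0=4c-\frac{4\eta^2\alpha_-\alpha_+}{\ell^6}.
$$
Both vanish at $\ell_0^3=2\eta^2(\alpha_-+\alpha_+)$ and $c_0=\eta^2\alpha_-\alpha_+/\ell_0^6>0$. Their Jacobian determinant in $(\ell,c)$ at that point is $-24/\ell_0^4\ne0$.

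The implicit function theorem gives $(\ell(\tau),c(\tau))\to(\ell_0,c_0)$ for which the remainder is zero. For small $\tau$, the quotient is positive on $[0,T]$. There $F$ has the sign of $(\alpha-\alpha_-)(\alpha-\alpha_+)$, and (14) completes the proof. ∎

**Theorem 2 (Characterization).** *A set $S\subset(0,\infty)$ equals $\mathcal S(W,H)$ for some instance if and only if it is a finite union of bounded open intervals, one of which has left endpoint $0$.*

*If $S$ has $m$ components, then for any $\eta\in(0,1)$ the instance can be chosen with $4m+2$ agents, at most four neighbors per agent, and $\eta(H)=\eta$.*

*Proof.* Necessity is Lemma 1.

For sufficiency, let $T=\sup S$. The set $(0,T]\setminus S$ consists of $m$ closed intervals, some of which are single points. Apply Lemma 3 to each, with a common small $\tau$, to obtain $X_1,\dots,X_m$. Choose $v\in(0,1)$ with $\beta_v=T\bar h$, and set
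$$
X=\operatorname{diag}(X_1,\dots,X_m,-v),\qquad G=\bar h\operatorname{diag}(1+\eta,1-\eta,\dots,1+\eta,1-\eta,1).
$$
By Lemma 3 and (3), $\mathcal S_\circ(X,G)=S$.

The absolute row sums of $X$ are at most $\|X\|<1$. Fix $0<\kappa<(1-\|X\|)/2$. Let $Y$ be symmetric and tridiagonal with unit row sums, where $Y_{i,i+1}=|X_{i,i+1}|$ within a block and $Y_{i,i+1}=\kappa$ between consecutive blocks. Then $Y_{ii}>|X_{ii}|$, so Lemma 2 applies.

As $\tau\to0$, every $|X_{ii}|$ tends to $1$ and $\bar h$ tends to $0$. For small $\tau$, the matrix $Y$ is therefore diagonally dominant, hence positive semidefinite, and $T\bar h(1+\eta)<2$. Proposition 1 and (5) give $\mathcal S(Y,G)\supset(0,T]$. The lifted instance thus has $\mathcal S(W,H)=S$.

Each agent is adjacent to its own copy, to at most one further agent of its block, and to at most two agents of a neighboring block. ∎

### C. Islands at Given Spectral Radius and Dispersion

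The preceding construction uses eigenvalues close to $-1$. The next lemma produces an island near any negative eigenvalue.

**Lemma 4 (An island near uniform curvature).** *Let $v\in(0,1)$ and $0<\varepsilon<\beta_v$. There is a $2\times2$ block with $\|X+vI\|<\varepsilon$ and $\|G-I\|<\varepsilon$ such that*
$$
\mathcal S_\circ(X,G)\supset(0,\beta_v-\varepsilon]\cup\{\beta_v\},
$$
*and $\rho_\circ(\alpha;X,G)>1$ for some $\alpha\in(\beta_v-\varepsilon,\beta_v)$.*

*Proof.* See Appendix A. ∎

Let $\mathcal C(\sigma,\eta)$ be the class of instances with $\sigma(W)\le\sigma$ and $\eta(H)\le\eta$.

**Theorem 3 (Existence of islands).** *Let $\sigma\in(0,1)$ and $\eta>0$.*

1. *If $\sigma\ge\sqrt2-1$, then $\mathcal C(\sigma,\eta)$ contains instances with arbitrarily many islands.*
2. *If $\sigma(1+\eta)\ge1$, then $\mathcal C(\sigma,\eta)$ contains an instance with an island.*

*Proof.* Let $J_n=\mathbf 1\mathbf 1^\top/n$.

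1\) We may assume $\sigma=\sigma_0$ and $\eta\le1$. Fix $m\ge1$, take a small $\varepsilon>0$, and put $v=\sigma_0-2\varepsilon$.

Apply Lemma 4 successively with tolerances $\varepsilon=\varepsilon_1>\dots>\varepsilon_m$, obtaining blocks $(X_j,G_j)$. Since $\mathcal S_\circ(X_j,G_j)$ is open, we can choose $\varepsilon_{j+1}$ so that this set contains $[\beta_v-\varepsilon_{j+1},\beta_v]$. All the blocks are then stable at the $m+1$ points
$$
\beta_v-\varepsilon_1<\dots<\beta_v-\varepsilon_m<\beta_v .
$$
Between any two consecutive points, some block is unstable somewhere.

With $n=2m+1$, set
$$
X=\operatorname{diag}(X_1,\dots,X_m,0),\qquad G=\operatorname{diag}(G_1,\dots,G_m,1-\eta/2),
$$
$$
Y=(1-\sigma_0)J_n+\operatorname{diag}(R,\dots,R,\sigma_0),\qquad R=\begin{bmatrix}\sigma_0-\varepsilon&\varepsilon\\ \varepsilon&\sigma_0-\varepsilon\end{bmatrix}.
$$
For small $\varepsilon$, we have $Y\succeq0$, and Lemma 2 gives an instance in $\mathcal C(\sigma_0,\eta)$. By Proposition 1, it has at least $m$ islands provided that $\alpha_{\rm f}(Y,G)>\beta_v$.

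As $\varepsilon\to0$, we have $\beta_v\to2$, $Y\to(1-\sigma_0)J_n+\sigma_0I$, and $G\to\operatorname{diag}(1,\dots,1,1-\eta/2)$. For this limiting pair and every $u\ne0$,
$$
u^\top K(-1)u\le\tfrac12\|u\|^2\le\tfrac12u^\top G^{-1}u .
$$
The first inequality is strict unless $u$ is parallel to $\mathbf 1$, and in that case the second is strict. So the limit of $\alpha_{\rm f}(Y,G)$ exceeds $2$, as required.

2\) If $\eta<1$, then $\sigma>1/2$ and part 1 applies. Otherwise let $n=\lceil1+\eta\rceil$, so that $1/n\le\sigma$. Since $\beta_{1/n}=n-1/n$, we can choose $v<1/n$ with $\beta_v<n$. Take $(X_1,G_1)$ from Lemma 4 with a small $\varepsilon$, and set
$$
X=\operatorname{diag}(X_1,0_{n-2}),\qquad G=\operatorname{diag}(G_1,\varepsilon I_{n-2}),\qquad Y=J_n .
$$
Lemma 2 applies and gives $\sigma(W)<1/n$.

As $\varepsilon\to0$, the average curvature tends to $2/n$. The two large curvatures have relative deviation tending to $n/2-1<\eta$, and the others have relative deviation below $1\le\eta$. Finally, $\alpha_{\rm f}(J_n,G)=2/\bar h\to n>\beta_v$. So $\beta_v$ lies on an island. ∎

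Theorems 1 and 3 together show that $\mathcal C(\sigma,\eta)$ contains an instance with an island for every $\eta>0$ if and only if $\sigma\ge\sqrt2-1$.

### D. Metropolis Weights

Islands do not require specially tuned edge weights. On a $d$-regular graph with adjacency matrix $\mathsf A$, the Metropolis matrix is $(I+\mathsf A)/(d+1)$.

**Proposition 2.** *For every instance $(W,H)$ there are instances $(W_d,H_d)$, with Metropolis weights on simple $d$-regular graphs, such that $\eta(H_d)=\eta(H)$ and, as $d\to\infty$,*
$$
\sigma(W_d)\to\sigma(W),\qquad \rho(\alpha;W_d,H_d)\to\rho(\alpha;W,H)\quad\text{for every }\alpha>0 .
$$
*In particular, Metropolis weights allow arbitrarily many islands.*

*Proof.* We use the following consequence of Friedman's theorem [15]. For each $k\ge3$ and all large even $n$, there is a simple $k$-regular graph on $n$ vertices whose adjacency matrix has norm at most $2\sqrt k$ on $\mathbf 1^\perp$.

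Put $d_{ij}=\lfloor dw_{ij}\rfloor$ for $i\ne j$, and $d_{ii}=d-\sum_{j\ne i}d_{ij}$. For large $d$, each $d_{ij}$ is zero or at least three. For a common large $n$, choose adjacency matrices $\mathsf A_{ij}=\mathsf A_{ji}$ of degree $d_{ij}$ as above, with $\mathsf A_{ij}=0$ if $d_{ij}=0$. The block matrix $[\mathsf A_{ij}]$ defines a simple $d$-regular graph. Let $W_d$ be its Metropolis matrix, and let $H_d=H\otimes I_n$.

The vectors that are constant on each group of $n$ vertices form an invariant subspace of both matrices. On it, $H_d$ acts as $H$, and $W_d$ acts as $(I+[d_{ij}])/(d+1)\to W$. On the orthogonal complement,
$$
\|W_d\|\le\frac{1+2N\sqrt d}{d+1}\to0,
$$
so the corresponding roots of (2) tend to zero. This proves both limits, and also connectedness for large $d$.

For the last claim, take an instance from Theorem 2 whose components are separated by gaps of positive length. By Lemma 3, $\rho>1$ inside these gaps. ∎

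## V. The Optimal Stepsize Can Lie on an Island

Let $\mathcal S_1$ be the component of $\mathcal S$ that starts at zero.

**Theorem 4.** *For every $\eta\in(0,1)$ there are constants $r<1$ and $C>0$ with the following property. For every $\sigma<1$ sufficiently close to $1$, there is an instance on the ring of four agents with $\sigma(W)=\sigma$, $\eta(H)=\eta$, and*
$$
\min_{\alpha>0}\rho(\alpha;W,H)\le r,\qquad \inf_{\alpha\in\mathcal S_1}\rho(\alpha;W,H)\ge1-C(1-\sigma).
$$
*On the same network, uniform curvatures give $\rho>\sigma$ for every stepsize.*

*Proof.* By (13), we can fix $\delta>0$ so small that

- (14) holds for $c=0$ and $x=\eta^{-2}$;
- $F(\eta^{-2},0,\delta)>0$ and $\partial_xF(0,0,\delta)<0$;
- $\alpha_*:=2\delta^3/\eta^2$ is less than $1$.

Take the block (10) with $\bar h=1$, $\theta_2=\delta$, and $\theta_1=\varepsilon:=(1-\sigma)/(1+\sigma)$, so that $\mu_1=-\sigma$. Let $Y$ be the symmetric stochastic $2\times2$ matrix with off-diagonal entry $(\mu_2-\mu_1)/2$. This entry is less than $1/2$, so $Y\succeq0$. For small $\varepsilon>0$, Lemma 2 gives a ring of four agents with $\sigma(W)=\sigma$.

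At $\varepsilon=0$, the pair $(Y,G)$ is still an instance. There $\rho(\alpha_*;Y,G)<1$ by Proposition 1 and (5), and $\rho_\circ(\alpha_*;X,G)<1$ by (14). By continuity, there is $r<1$ with $\rho(\alpha_*;W,H)\le r$ for all small $\varepsilon>0$.

Next, $F(0,0,\delta)=0$, because $D_1=E=0$ in (12). Hence
$$
\Gamma=-c_1\alpha+c_2\varepsilon+O(\alpha^2+\varepsilon^2)
$$
with $c_1>0$. For a large constant $C'$ and small $\varepsilon$, this is negative at $\alpha=C'\varepsilon$. So $\mathcal S_1\subset(0,C'\varepsilon)$.

The expansion (6) for $(Y,G)$ holds uniformly in $\varepsilon$ near zero. It gives $\rho\ge1-2C'\varepsilon$ on $\mathcal S_1$, and $\varepsilon\le1-\sigma$.

Finally, under uniform curvature, the roots of $P_{-\sigma}$ have product $\sigma(\sigma+\beta)>\sigma^2$. ∎

On these instances, an optimal stepsize asymptotically needs $O(1)$ iterations per digit of accuracy. Every stepsize in $\mathcal S_1$ needs $\Omega(1/(1-\sigma))$, and so does plain averaging with $W$.

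**Remark 2 (Certified stepsizes).** Any theorem that guarantees convergence throughout $(0,\bar\alpha)$ is confined to $\mathcal S_1$. This includes the certificate of [1]. In the notation of that paper, $R_T(\beta,\sigma)$ increases with $\beta$, and so does $\Phi(1,\beta,\sigma,\eta)$ as long as $R_T<1$. The certified stepsizes therefore form an interval starting at zero.

## VI. Numerical Example

Consider the ring with
$$
w_{12}=w_{34}=0.7992,\qquad w_{23}=w_{41}=0.1998,\qquad w_{ii}=0.001,
$$
and curvatures $(9,9,1,1)$. Then $\sigma=0.998$, $\bar h=5$, and $\eta=0.8$.

Up to relabeling, this is the lift of the block (10) with $\theta_1=1/999$ and $\theta_2=251/999$. The matrix $Y$ has eigenvalues $1$ and $0.6004$, so $(Y,G)$ is stable for $\alpha<2/9$. In that range, convergence is decided by the quartic (11), whose rounded coefficients are as follows.

| $\alpha$ | $a_3$ | $a_2$ | $a_1$ | $a_0$ | $\Gamma$ | DGT |
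|---|---|---|---|---|---|---|
| $0.0004$ | $0.50257$ | $0.065567$ | $5.6746\cdot10^{-4}$ | $6.3529\cdot10^{-5}$ | $2.3\cdot10^{-6}$ | converges |
| $0.004$ | $0.48514$ | $0.078493$ | $4.4719\cdot10^{-3}$ | $6.6507\cdot10^{-4}$ | $-6.2\cdot10^{-6}$ | diverges |
| $0.04$ | $0.31082$ | $0.210756$ | $3.7506\cdot10^{-2}$ | $9.6856\cdot10^{-3}$ | $1.1\cdot10^{-4}$ | converges |

Dividing the convergent stepsize $0.04$ by ten makes the algorithm diverge.

## VII. Conclusion

On a fixed quadratic problem, DGT need not have a stepsize threshold. Its convergent stepsizes obey no restriction beyond the elementary ones in Theorem 2, and the best of them can lie on an island. Replacing $W$ by $(I+W)/2$ always restores a single threshold, by Proposition 1.

Two questions remain open. Away from the limit $\eta\to0$, we have located the onset of islands only within $1/16\le\sigma(1+\eta)\le1$. Also, Theorem 4 uses an eigenvalue near $-1$, and we do not know the smallest $\sigma$ at which an island can contain the optimal stepsize.

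## Appendix A: Proof of Lemma 4

We construct a block with a double root on the unit circle. Any small change of the stepsize splits this root and sends one branch outside. We then move the double root slightly inside.

*Reference point.* For $\lambda\ne0$, let
$$
M_\lambda(z)=\frac{(z-\lambda)^2}{\lambda(1-z)},\qquad\text{so that}\qquad P_\lambda=\lambda(1-z)(M_\lambda-\beta).
$$
Primes denote derivatives in $z$. Direct computation gives
$$
\operatorname{Im}M_\lambda(z)=\frac{\operatorname{Im}z}{\lambda}\Big(\frac{(1-\lambda)^2}{|1-z|^2}-1\Big),\qquad \frac{M_\lambda'}{M_\lambda}=\frac2{z-\lambda}+\frac1{1-z}. \tag{15}
$$
We have $P_{-v}(z;\beta_v)=z^2+(v^2+2v-1)z+1$, and the middle coefficient lies in $(-1,2)$. So this polynomial has a root $z_0$ with $|z_0|=1$ and $\operatorname{Im}z_0>0$. This root satisfies $|1-z_0|=1+v$ and
$$
M_{-v}(z_0)=\beta_v,\qquad (z_0+v)^2=\beta_vv(z_0-1),\qquad M'_{-v}(z_0)=\frac{2\mathrm i\operatorname{Im}z_0}{v(z_0-1)}. \tag{16}
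$$

Let $\psi(\lambda,z)=\operatorname{Im}M_\lambda(z)/|M'_\lambda(z)|$. By (15), $\psi=0$ and $\partial_\lambda\psi\ne0$ at $(-v,z_0)$. Hence the equation
$$
\psi(\mu_2,\zeta)=-\psi(\mu_1,\zeta) \tag{17}
$$
defines a smooth real function $\mu_2(\mu_1,\zeta)$ near $(-v,z_0)$, with $\mu_2(-v,z_0)=-v$.

*A block with double root $\zeta$.* Write $M_j=M_{\mu_j}(\zeta)$ and $M_j'=M'_{\mu_j}(\zeta)$. Let $\xi$ be the square root of $M_1'/M_2'$ that is close to $1$, and define
$$
d=\frac{\operatorname{Im}M_1}{\operatorname{Re}\xi},\qquad a=M_1-\mathrm id\xi,\qquad b=M_2+\frac{\mathrm id}{\xi}.
$$
The number $a$ is real by the choice of $d$. The number $b$ is also real, since (17) gives
$$
\operatorname{Im}b=\operatorname{Im}M_2+\frac{\operatorname{Im}M_1}{|\xi|^2}=0 .
$$
Put $X=\operatorname{diag}(\mu_1,\mu_2)$ and $\Omega=\begin{bmatrix}a&d\\d&b\end{bmatrix}$. Then $p_{X,\Omega}(z;t)=\mu_1\mu_2(1-z)^2\varphi(z,t)$, where
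$$
\varphi(z,t)=(M_{\mu_1}(z)-ta)(M_{\mu_2}(z)-tb)-t^2d^2 .
$$
At $(\zeta,1)$, the two factors equal $\mathrm id\xi$ and $-\mathrm id/\xi$. Therefore
$$
\varphi=0,\qquad \varphi_z=\frac{\mathrm id}\xi(\xi^2M_2'-M_1')=0 .
$$
Since $p_{X,\Omega}$ is a real monic quartic,
$$
p_{X,\Omega}(z;1)=(z-\zeta)^2(z-\bar\zeta)^2. \tag{18}
$$

*Splitting of the double root.* Take $\zeta=z_0$ and $\mu_1\ne-v$ close to $-v$. Then $\psi(\mu_1,z_0)\neq0$, so $d\ne0$ and $\mu_2\ne\mu_1$. As $\mu_1\to-v$,
$$
X\to-vI,\qquad \Omega\to\beta_vI,\qquad \varphi_{zz}(z_0,1)\to2M'_{-v}(z_0)^2\ne0 .
$$
Using the second identity in (15),
$$
\varphi_t(z_0,1)=\frac{\mathrm id}{\xi}(M_1-\xi^2M_2)=\frac{2\mathrm id\,M_1M_2(\mu_2-\mu_1)}{\xi M_2'(z_0-\mu_1)(z_0-\mu_2)} .
$$
Put $\gamma=-2\varphi_t/\varphi_{zz}$, evaluated at $(z_0,1)$. By (16),
$$
\frac{\gamma}{d(\mu_2-\mu_1)}\longrightarrow\frac{-2\mathrm i\beta_v^2}{M'_{-v}(z_0)^3(z_0+v)^2}=\frac{\beta_vv^2(z_0-1)^2}{4(\operatorname{Im}z_0)^3}.
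$$
Since $(z_0-1)^2=-|z_0-1|^2z_0$, the limit is a nonzero real multiple of $z_0$. Thus $\gamma/z_0^2$ is nonreal when $\mu_1$ is close enough to $-v$.

For such a $\mu_1$, the two roots near $z_0$ satisfy
$$
z=z_0\Big(1\pm\sqrt{\gamma(t-1)/z_0^2}\Big)+O(|t-1|)\qquad(t\to1).
$$
A square root of a nonreal number has nonzero real part. So one root has modulus greater than one for every real $t\ne1$ close to $1$.

*Choice of the block.* By (3) and compactness, there is an open neighborhood $\mathcal U$ of $(-vI,I)$ on which $p_{X,G}(\cdot\,;\alpha)$ is Schur stable for all $\alpha\in[0,\beta_v-\varepsilon]$. Shrink $\mathcal U$ so that the two norm bounds of the lemma also hold on it.

Fix $\mu_1$ as above with $(X,\Omega/\beta_v)\in\mathcal U$. Then fix $t_1\in(0,1)$ at which a root lies strictly outside the unit circle. Finally, replace $\zeta=z_0$ by $\zeta=(1-\varepsilon')z_0$ with a small $\varepsilon'>0$.

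The construction is continuous in $\zeta$. So $(X,\Omega/\beta_v)$ remains in $\mathcal U$, and a root remains outside the circle at $t=t_1$. By (18), all roots now lie inside at $t=1$.

Conjugate $X$ and $\Omega$ by an orthogonal matrix that diagonalizes $\Omega$, and set $G=\Omega/\beta_v$. The conjugation preserves the polynomial and both norm bounds. The resulting block is stable on $(0,\beta_v-\varepsilon]$ and at $\beta_v$. It has $\rho_\circ>1$ at $t_1\beta_v$, which must therefore lie in $(\beta_v-\varepsilon,\beta_v)$. ∎
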